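# The Exact Subnetwork Width for Universality of Parallel Spiking Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A spiking neural network (SNN) built from sufficiently many parallel subnetworks can be trained to global optimality by a convex program over its spike dictionary. We ask which architectures of this kind can approximate every continuous function. For feedforward threshold networks, one neuron per subnetwork is enough. For leaky integrate-and-fire (LIF) networks reading $T$ frames of $d$ positive channels, we show that each subnetwork needs exactly $\lceil dT/(d+\kappa)\rceil$ first-layer neurons when $T>d$, and exactly $T$ otherwise. Here $\kappa\in\{0,1,2\}$ counts one for the presence of a reset and one for a trainable leak. Below this width, some nonzero continuous target is orthogonal to every network, whatever its depth, later widths and number of subnetworks. At this width, one further hidden neuron per subnetwork gives uniform approximation. Dense recurrent threshold networks need only width $\Theta(\min\{T,\sqrt{dT}\})$. The lower bounds come from a general principle: sums of copies of a threshold or ReLU architecture with fewer parameters than input coordinates are never universal.

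## 1 Introduction

Spiking neurons integrate their input over time and communicate through binary events. These events make SNNs attractive for low-power hardware and difficult to train with gradients. Anonymous (n.d.) avoid gradients by using a *parallel* architecture, in which $K$ subnetworks with disjoint hidden parameters are added at the output. Once $K$ exceeds the number of samples, training with weight decay has the same value as an $\ell_1$-regularized convex program. The columns of that program, called the spike dictionary, are the patterns that one subnetwork can produce.

This guarantee holds for subnetworks of any width, so it gives no guidance on how wide they should be. Feedforward intuition suggests that width is immaterial when $K$ is free, since sums of single threshold neurons are already universal. Training error suggests the same: on generic data, the dictionary has full row rank even at width one.

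We show that, for sequences, neither $K$ nor depth can replace the width of the first layer, and we determine the required width exactly. The obstruction is present even with a single input channel, where every neuron sees the whole signal. It depends on how many parameters the first layer of one subnetwork has. Counting parameters usually says nothing about a linear span of unboundedly many functions, but here the count gives a lower bound that LIF dynamics attain.

We make three contributions.

- **A general obstruction.** If a threshold or ReLU architecture has fewer parameters than input coordinates, a nonzero continuous function is orthogonal to all of its realizations (Theorem 3.1).
- **The exact width for LIF-SNNs.** We find the least universal width for all $d$ and $T$, with or without reset, and with fixed or trainable leak (Theorem 3.4).
- **The cost of the LIF structure.** For fixed $d$, dense recurrence needs width $\Theta(\sqrt T)$, whereas the diagonal LIF recurrence needs $\Theta(T)$ (Theorems 3.2 and 3.4).

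## 2 Related Works

### 2.1 Convex Training and Expressivity of Spiking Neural Networks

Ergen et al. (2023) convexify parallel feedforward threshold networks, and Anonymous (n.d.) treat the recurrent and LIF cases. Udupi et al. (2026) show that the LIF dictionary contains all $2^n$ patterns on $n$ samples in general position when the first of two hidden layers has width at least $n$. That condition grows with the sample size. Ours depends only on the shape of the input.

Nguyen et al. (2025) prove universality of discrete-time LIF networks on static inputs, using widths that grow with the accuracy. Liquid state machines (Maass et al., 2002) are universal with a filter bank of unrestricted size and a nonlinear readout. For deep recurrent networks with real-valued activations, Song et al. (2023) obtain universal widths that do not depend on the sequence length. Our lower bound shows that no such width exists for LIF networks, even with unlimited parallelism. To our knowledge, the least universal subnetwork width has not been studied for SNNs.

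### 2.2 Linear Spans of Parametric Families

Networks of one fixed size are typically not dense (Petersen et al., 2021), but this does not restrict their span. The closest result on spans is that of Lin & Pinkus (1993), which characterizes density of sums of functions $g(Ax)$ with $g$ arbitrary and $A$ in a prescribed set. Applied to weights shared across time, it excludes only widths below $\min\{d,T\}$, and so excludes nothing when $d=1$. We use this classical obstruction to gain the last neuron in some cases with $T\le d$.

Our proofs borrow several ideas. Maiorov (1999) uses the polynomial dependence of moments on parameters to bound approximation by a fixed number of ridge functions. Comparing growth rates of polynomial spaces is the standard elimination argument for holonomic functions (Zeilberger, 1990). Our density proof argues through annihilating measures as in Cybenko (1989), computes tangent spaces in the manner of Terracini's lemma, and ends with the local support theorem for the Radon transform (Strichartz, 1982). We prove the forms we need.

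## 3 Universality of Parallel Spiking Neural Networks

### 3.1 Notation and Preliminaries

Write $[m]=\{1,\dots,m\}$ and $\sigma(x)=\mathbb I\{x\ge0\}$. An input is a sequence $X=(x^1,\dots,x^T)$ of frames $x^t\in\mathbb R^d$, viewed as a $T\times d$ matrix or as a point of $\mathbb R^N$ with $N=dT$. Throughout, $\Omega\subset\mathbb R^N$ is compact with nonempty interior. We call $\Omega$ *positive* if every frame of every $X\in\Omega$ is nonzero and has nonnegative entries. Any bounded domain becomes positive after a constant is added to all inputs.

A linear space $\mathcal F$ of functions is *universal* on $\Omega$ if every continuous function on $\Omega$ is a uniform limit of its elements. An *invisible target* for $\mathcal F$ is a continuous function $y$ with

$$\int_\Omega y^2\,dX>0,\qquad \int_\Omega f\,y\,dX=0\quad\text{for all }f\in\mathcal F .$$

A space with an invisible target is not universal, and is not even dense in $L^2(\Omega)$.

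**Theorem 3.1 (Parameter obstruction).** *Consider a finite acyclic network of linear, threshold and ReLU units on $\mathbb R^N$ whose weights and biases are fixed polynomials in $\theta\in\mathbb R^M$. Let $f_\theta$ be its output. If $M<N$, then $\operatorname{span}\{f_\theta:\theta\in\mathbb R^M\}$ has an invisible target.*

The hypothesis allows tied weights, so the theorem covers ensembles of convolutional and recurrent networks. The inequality is sharp, because the $N$-parameter family $\sigma(X_1+\sum_{j\ge2}\theta_jX_j-\theta_1)$ has universal span by Lemma A.3.

For the proof, we integrate a polynomial of degree $D$ over an activation region. The result is assembled from finitely many rational functions of $\theta$ of degree $O(D)$. Making them all vanish takes $O(D^M)$ linear conditions, while the polynomial has $\Theta(D^N)$ coefficients. Details are in Appendix A.

### 3.2 Threshold Recurrent Neural Networks

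A recurrent threshold subnetwork evolves by

$$H_l^t=\sigma\big(H_{l-1}^tP_{l,\rm in}+H_l^{t-1}P_{l,\rm rec}\big),\qquad H_0^t=x^t,$$

with freely chosen binary initial states $H_l^0$. A parallel network adds linear readouts of the last hidden layers of its subnetworks at time $T$. Let $\mathcal R_m$ be the space of outputs when each subnetwork has first-layer width $m$, with $K$, the depth and the later widths unrestricted.

**Theorem 3.2 (Width of recurrent threshold networks).** *Let $\rho=\min\{T,\sqrt{dT}\}$. If $m(d+m)<dT$, and in particular if $m\le\rho/2$, then $\mathcal R_m$ has an invisible target. If $m\ge3\rho+2$, then $\mathcal R_m$ is universal, already with two hidden layers of widths $(m,T)$.*

The construction, given in Appendix B, stores one threshold for each input coordinate in the recurrent matrix.

### 3.3 Spiking Neural Networks

We use the LIF model of Anonymous (n.d.). A neuron with input weights $w$, initial potential $u$, leak $\beta$ and reset $r$ follows

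$$U^t=\beta U^{t-1}+w\cdot x^t-rS^{t-1},\qquad S^t=\sigma(U^t),\qquad U^0=u,\quad S^0=0. \tag{1}$$

In later layers, $x^t$ is the spike vector of the preceding layer at time $t$. The readout is again linear at time $T$. The parameters $w$ and $u$ are always free, as in the witness space of their Appendix E.2. Two further choices give four regimes.

- The reset is *on*, with $r\ge0$ free for each neuron, or *off*, with $r=0$.
- The leak is *trainable*, with $\beta\in[0,1)$ free for each neuron, or *fixed* at a common rational value in $(0,1)$.

Put $\kappa=\mathbb I\{\text{reset on}\}+\mathbb I\{\text{leak trainable}\}$.

A *spike cell* of width $m$ is the set of inputs on which $m$ given first-layer neurons emit $m$ given spike trains. Let $\mathcal F_m$ be the span of the indicators of all such cells.

**Lemma 3.3 (Reduction to the first layer).** *The output of every parallel LIF-SNN whose subnetworks have first-layer width $m$ lies in $\mathcal F_m$. Conversely, every element of $\mathcal F_m$ is the output of a parallel LIF-SNN with hidden widths $(m,1)$.*

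**Theorem 3.4 (Exact width of LIF-SNNs).** *In each of the four regimes, let*

$$m^*=\begin{cases}T,&T\le d,\\[2pt] \left\lceil \dfrac{dT}{d+\kappa}\right\rceil,&T>d.\end{cases}$$

1. *If $m<m^*$, then $\mathcal F_m$ has an invisible target.*
2. *If $m\ge m^*$ and $\Omega$ is positive, then $\mathcal F_m$ is universal. Positivity is not needed if the reset is off or if $m\ge T$.*

Both statements are proved in Appendix C. Up to positive scaling, a neuron has $d+\kappa$ parameters, which explains the lower bound.

The upper bound must make use of every parameter. The reset lets a neuron test two independent thresholds at consecutive times, but these thresholds depend on its earlier spikes, which vary with the input. We therefore place the thresholds so that the resulting region meets the support of a hypothetical annihilating measure only near one exposed point. Near that point the earlier spikes can be held constant. A rank computation shows that the available regions determine the measure of all nearby halfspaces, which forces the measure to vanish there.

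### 3.4 Consequences for Parameter Reconstruction

The obstruction cannot be detected from the training loss.

**Corollary 3.5 (Optimal training without learning).** *Let $1\le m<m^*$. Draw $n$ independent uniform inputs from $\Omega$ and label them by an invisible target $y$ for $\mathcal F_m$. Almost surely, the complete spike dictionary for hidden widths $(m,1)$ has rank $n$. Hence the squared training loss of the convex program's solution tends to zero as the regularization strength tends to zero. Nevertheless, every parallel LIF-SNN $f$ of first-layer width $m$ satisfies*

$$\mathbb E\big(f(X)-y(X)\big)^2=\mathbb E\,y(X)^2+\mathbb E f(X)^2$$

*on a fresh uniform input, and so does no better than the zero predictor.*

The proof is in Appendix D.

## 4 Analysis and Ablation Study

Table 1 evaluates our formulas for four ways of streaming 784 positive pixel values.

*Table 1: First-layer width per subnetwork needed for universality. The LIF entries are exact. The last column is the upper bound constructed in Appendix B.*

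| $d$ | $T$ | LIF, $\kappa=0$ | LIF, $\kappa=1$ | LIF, $\kappa=2$ | Dense recurrent |
|---|---|---|---|---|---|
| 1 | 784 | 784 | 392 | 262 | $\le57$ |
| 4 | 196 | 196 | 157 | 131 | $\le57$ |
| 14 | 56 | 56 | 53 | 49 | $\le57$ |
| 28 | 28 | 28 | 28 | 28 | $\le29$ |

**Reset and leak.** A reset and a trainable leak lower the threshold by exactly the same amount. Either one alone saves $\lfloor T/(d+1)\rfloor$ neurons.

**Depth.** A network with one hidden layer of any width has its output in $\mathcal F_1$, because its neurons do not interact. Thus two hidden layers are necessary whenever $m^*>1$. By Lemma 3.3, further layers do not enlarge the span.

**Sampled witnesses.** The Gaussian variant of Anonymous (n.d., Algorithm 3) sets $u=0$. If its leak and reset are also held fixed, each first-layer neuron has $d$ parameters. For $m<T$, Corollary A.2 then gives one target that is invisible to every possible draw.

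## 5 Conclusion

A parallel SNN needs enough subnetworks for its training problem to have no duality gap. For universality, it also needs at least $m^*$ first-layer neurons inside each subnetwork. The second requirement grows linearly with the horizon, and no increase in $K$ or depth relaxes it.

**Limitations.** With the reset on and $m^*\le m<T$, we prove universality at the exact threshold only on positive domains. The results concern continuous inputs and give no obstruction on finite input sets. We do not bound the number of subnetworks needed for a given accuracy. The invisible targets obtained by counting may have very high degree, so the theorems do not predict accuracy on a particular benchmark. Finally, adding a bias current to (1) changes the counting bound to $dT/(d+\kappa+1)$, and we do not know whether that bound is attained.

## References

Anonymous. Globally optimal training of spiking neural networks via parameter reconstruction. Manuscript under review, n.d.

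G. Cybenko. Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals and Systems*, 2, 1989.

T. Ergen, H. I. Gulluk, J. Lacotte, and M. Pilanci. Globally optimal training of neural networks with threshold activation functions. arXiv:2303.03382, 2023.

V. Ya. Lin and A. Pinkus. Fundamentality of ridge functions. *Journal of Approximation Theory*, 75, 1993.

W. Maass, T. Natschläger, and H. Markram. Real-time computing without stable states. *Neural Computation*, 14, 2002.

V. E. Maiorov. On best approximation by ridge functions. *Journal of Approximation Theory*, 99, 1999.

D. A. Nguyen, E. Araya, A. Fono, and G. Kutyniok. Time to spike? Understanding the representational power of spiking neural networks in discrete time. *ICML*, 2025.

P. Petersen, M. Raslan, and F. Voigtlaender. Topological properties of the set of functions generated by neural networks of fixed size. *Foundations of Computational Mathematics*, 21, 2021.

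C. Song, G. Hwang, J. Lee, and M. Kang. Minimal width for universal property of deep RNN. *Journal of Machine Learning Research*, 24, 2023.

R. S. Strichartz. Radon inversion: variations on a theme. *American Mathematical Monthly*, 89, 1982.

H. Udupi, C. Ang, S. Kim, X. Yang, and C. Zhai. Convex optimization of spiking neural networks with global and approximation guarantees. arXiv:2605.08022, 2026.

D. Zeilberger. A holonomic systems approach to special functions identities. *Journal of Computational and Applied Mathematics*, 32, 1990.

# Appendix

## A General Threshold and ReLU Networks

### A.1 Moments of polyhedral families

An *$M$-parameter polyhedral family* is a collection of sets $C_\theta\subset\mathbb R^N$, $\theta\in\mathbb R^M$, defined by a fixed finite list of inequalities $\ell_j(X,\theta)\ge0$ or $\ell_j(X,\theta)>0$. Each $\ell_j$ is affine in $X$ and polynomial in $\theta$. Fix a closed box $Q\subset\Omega$ with nonempty interior.

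**Lemma A.1.** *Given finitely many $M$-parameter polyhedral families, consider the polynomials $g$ of degree at most $D$ that satisfy $\int_{Q\cap C}g\,dX=0$ for every member $C$ of every family. They form a subspace of codimension $O(D^M)$ among all polynomials of degree at most $D$.*

*Proof.* Codimension is subadditive, so it suffices to treat one family. Append the $2N$ inequalities of $Q$ to its list.

For a set $I$ of $N$ inequalities, let $\delta_I(\theta)$ be the determinant of their linear parts. Discard $I$ if $\delta_I$ is the zero polynomial. When $\delta_I(\theta)\ne0$, the corresponding hyperplanes meet in one point $v_I(\theta)$. By Cramer's rule, $\delta_Iv_I$ is polynomial in $\theta$.

Let $\Delta$ be the standard $N$-simplex with its uniform probability measure. For each tuple $\mathbf I=(I_0,\dots,I_N)$, define

$$(\mathcal M_{\mathbf I}g)(\theta)=\Big(\prod_{k=0}^N\delta_{I_k}(\theta)\Big)^{D}\int_\Delta g\Big(\sum_{k=0}^N\tau_kv_{I_k}(\theta)\Big)\,d\tau .$$

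The prefactor clears all denominators. Thus $\mathcal M_{\mathbf I}$ is a linear map into the polynomials in $M$ variables of degree at most $cD$, where $c$ does not depend on $D$. Its rank is $O(D^M)$. The number of tuples does not depend on $D$, so the common kernel of these maps has codimension $O(D^M)$.

Take $g$ in this kernel and any $\theta$. If $Q\cap C_\theta$ has volume zero, there is nothing to prove. Otherwise its closure is the full-dimensional polytope obtained by making all inequalities weak. Each vertex of this polytope equals $v_I(\theta)$ for some $I$ with $\delta_I(\theta)\ne0$. Triangulate the polytope without adding vertices. The integral of $g$ over each simplex is a multiple of some $(\mathcal M_{\mathbf I}g)(\theta)$, and is therefore zero. ∎

**Corollary A.2.** *Given finitely many $M$-parameter polyhedral families with $M<N$, there is a nonzero continuous function $y$, supported in $Q$, such that $\int_Cy\,h\,dX=0$ for every member $C$ and every affine function $h$.*

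*Proof.* Let $\phi$ be the product of the $2N$ affine functions defining the facets of $Q$. For a polynomial $g$ of degree at most $D$, require that $g\phi,\ g\phi X_1,\dots,g\phi X_N$ all lie in the subspace of Lemma A.1 for degree $D+2N+1$. This imposes $O(D^M)$ linear conditions on a space of dimension $\binom{D+N}{N}$. For large $D$ there is a solution $g\neq0$. Take $y=g\phi\,\mathbb I_Q$, which is continuous because $\phi$ vanishes on $\partial Q$. ∎

### A.2 Proof of Theorem 3.1

Prescribe, for each nonlinear unit, whether its pre-activation is nonnegative. Under this prescription, every pre-activation and the output are affine in $X$ and polynomial in $\theta$, by induction along the network. The inputs that realize the prescription therefore form a member of an $M$-parameter polyhedral family. There are finitely many prescriptions. For each $\theta$ their regions partition $\mathbb R^N$, and $f_\theta$ is affine on each region. Apply Corollary A.2. ∎

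### A.3 A density criterion

For a linear space $\mathcal F$, let $\mathcal C(\mathcal F)$ consist of the continuous functions on $\Omega$ that are uniform limits of elements of $\mathcal F$. This is a closed subspace of $C(\Omega)$. If it is proper, the Hahn–Banach and Riesz theorems give a nonzero finite signed measure $\nu$ on $\Omega$ that annihilates it.

**Lemma A.3.** *Call a tuple of linear forms $(A_1,\dots,A_k)$ available if $\prod_i\mathbb I\{A_i\ge a_i\}\in\mathcal F$ for all $a\in\mathbb R^k$. Every continuous function of an available tuple lies in $\mathcal C(\mathcal F)$. If the linear spans of the available tuples cover a nonempty open set of linear forms, then $\mathcal F$ is universal.*

*Proof.* Inclusion–exclusion gives the indicators of all half-open boxes in the coordinates $A_i$. The first claim follows by uniform continuity. For the second, an annihilating measure satisfies $\int e^{\xi(X)}d\nu=0$ for an open set of forms $\xi$, and hence for all $\xi$ by analyticity. All moments of $\nu$ then vanish, so $\nu=0$ by the Weierstrass theorem. ∎

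## B Proof of Theorem 3.2

**Lower bound.** Fix the initial state and the whole binary trajectory of the first layer. The inputs producing that trajectory form a member of a polyhedral family with $m(d+m)$ parameters. There are finitely many such choices, and a subnetwork's output is a function of its first-layer trajectory. Hence Corollary A.2 applies when $m(d+m)<dT$. If $m\le\rho/2$, then $m(d+m)\le dT/2+dT/4<dT$.

**Upper bound.** Include a first-layer neuron with zero weights and initial state $1$. It is always active and supplies biases to both layers.

Given sets $I_1,\dots,I_T$ of first-layer neurons, use $T$ second-layer neurons as follows. Neuron $1$ computes the conjunction of the current outputs of $I_1$. For $t>1$, neuron $t$ computes the conjunction of the current outputs of $I_t$ and the previous output of neuron $t-1$. At time $T$, neuron $T$ fires exactly when, for every $t$, all of $I_t$ fired at time $t$.

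One choice of first layer has $T$ sensors $\sigma(w_t\cdot x-a_t)$, with $I_t$ consisting of sensor $t$. Every tuple $(w_t\cdot x^t)_{t\in[T]}$ is then available. Lemma A.3 gives universality at width $T+1$, which settles the case $T\le d$.

For $T>d$, put $k=\lceil\sqrt{dT}\rceil$. Build a clock from $k$ neurons with $C_j^t=\sigma(C_{j-1}^{t-1}-\frac12)$, indices taken modulo $k$, and exactly one neuron initially active. Split $[T]$ into $\lceil T/k\rceil$ intervals of length at most $k$.

For each interval and each channel $j$, add a sensor with input weight $e_j$. For each $t$ in the interval, give it recurrent weight $-a_{t,j}$ from the clock neuron active at time $t-1$. At time $t$ it computes $\mathbb I\{x^t_j\ge a_{t,j}\}$. The tuple of all $N$ coordinates is thus available, and Lemma A.3 applies. The width is

$$1+k+d\lceil T/k\rceil\le3\sqrt{dT}+2 .\qquad ∎$$

## C LIF-SNN Theory

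Write $z^t(\beta)=\sum_{k=1}^t\beta^{t-k}x^k\in\mathbb R^d$, and let $\dot z^t$ be its derivative in $\beta$. For fixed $\beta$, the map $X\mapsto(z^1,\dots,z^T)$ is a linear bijection. If a neuron's first $t-1$ spikes are $s^1,\dots,s^{t-1}$, then (1) gives

$$U^t=\beta^tu+w\cdot z^t(\beta)-r\sum_{k=1}^{t-1}\beta^{t-1-k}s^k. \tag{2}$$

### C.1 Proof of Lemma 3.3

A subnetwork's output is a function of its first-layer spike trains, which proves the first claim.

For the converse, take a second-layer neuron with $r=0$, an allowed rational leak $\beta\in(0,1)$, and weights $v_1,\dots,v_m$ that are linearly independent over $\mathbb Q$. Its final spike is $\mathbb I\{G(S)\ge-\beta^Tu\}$, where

$$G(S)=\sum_{i=1}^mv_i\sum_{t=1}^T\beta^{T-t}S_i^t .$$

A nonzero polynomial with coefficients in $\{0,\pm1\}$ has no rational root in $(0,1)$. Hence $G$ is injective on $\{0,1\}^{m\times T}$. Subtracting two subnetworks that differ only in this neuron's $u$ isolates any one value of $G$, and so gives the indicator of any spike cell. ∎

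### C.2 Proof of Theorem 3.4, part 1

Multiplying $(w,u,r)$ by a positive number does not change a spike train. A neuron with $w\ne0$ can therefore be normalized so that some coordinate of $w$ equals $\pm1$. There are $2d$ such normalizations, each leaving $d+\kappa$ parameters. A neuron with $w=0$ has an input-independent spike train and can be omitted.

By (2), every nonempty spike cell now belongs to one of finitely many polyhedral families with $m(d+\kappa)$ parameters. If $m(d+\kappa)<dT$, Corollary A.2 gives an invisible target. This settles the case $T>d$.

Now let $m<T\le d$. Here we use the obstruction of Lin & Pinkus (1993). Each cell indicator has the form $g(XP)$ with $P\in\mathbb R^{d\times m}$. Put

$$\mathcal D=\det\big(\partial/\partial x^t_j\big)_{t,j\in[T]}.$$

On smooth functions $g(XP)$, the chain rule factors this matrix of commuting operators into a $T\times m$ and an $m\times T$ matrix. Hence $\mathcal D[g(XP)]=0$.

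Let $y=\mathcal D\phi$, where $\phi\ne0$ is smooth and compactly supported in the interior of $\Omega$. The Fourier transform shows that $y\neq0$. Integration by parts gives $\int g(XP)\,y\,dX=0$ for every smooth $g$. So the image of the measure $y\,dX$ under $X\mapsto XP$ is zero, and the same identity holds for every bounded Borel $g$. ∎

### C.3 Universality without using the reset

If $r=0$ and $\beta>0$, then $S^t=\mathbb I\{w\cdot z^t(\beta)\ge-\beta^tu\}$. Thus every tuple $(w_i\cdot z^{t_i}(\beta_i))_{i\in[m]}$ with allowed positive leaks is available for $\mathcal F_m$. For $m=T$, take $t_i=i$ and a common leak. The sums $\sum_tw_t\cdot z^t$ exhaust all linear forms, so $\mathcal F_T$ is universal in every regime.

The spaces $\mathcal F_m$ increase with $m$. It remains to treat $m=m^*<T$, which forces $\kappa\ge1$ and $T>d$. Put $q=T-m\ge1$. The inequality $m(d+\kappa)\ge dT$ becomes

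$$\kappa m\ge dq. \tag{3}$$

We will use polynomial maps $p\mapsto\Xi_p$ from parameters to linear forms on $\mathbb R^N$. Call $p$ *regular* if the differential of the map at $p$ is onto. Equivalently, $X=0$ is the only input for which all partial derivatives of $p\mapsto\Xi_p(X)$ vanish at $p$. If one real $p$ is regular, then the regular points form a dense open set, because some Jacobian minor is a nonzero polynomial. The map is open on this set.

Suppose the reset is off and the leak is trainable. Take $p=(w_i,\beta_i)_{i\in[m]}$ and $\Xi_p(X)=\sum_iw_i\cdot z^T(\beta_i)$. The partial derivatives vanish when

$$z^T(\beta_i)=0,\qquad w_i\cdot\dot z^T(\beta_i)=0\qquad(i\in[m]).$$

Choose distinct $\beta_i\in(0,1)$. The first equations give $z^T(\beta)=\Psi(\beta)\prod_i(\beta-\beta_i)$, where $\Psi$ is a vector polynomial of degree less than $q$. The second equations give $w_i\cdot\Psi(\beta_i)=0$. By (3), we can let each basis vector $e_j$ occur at least $q$ times among the $w_i$. Then $\Psi=0$, so $X=0$. This point is regular, and Lemma A.3 proves universality.

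### C.4 A rank computation with reset

From now on the reset is on. For times $t_i\in[T-1]$, define the linear forms

$$A_i=w_i\cdot z^{t_i}(\beta_i),\qquad B_i=w_i\cdot z^{t_i+1}(\beta_i),\qquad \Xi_p=\sum_{i=1}^m(\lambda_iA_i-B_i).$$

Here $p=(w_i,\lambda_i,\beta_i)_{i\in[m]}$, with the $\beta_i$ omitted when the leak is fixed.

**Lemma C.1.** *The times $t_i$ can be chosen so that $p\mapsto\Xi_p$ has a regular point.*

*Proof for fixed leak.* By (3), $T\ge q(d+1)$. Split $[T]$ into $q$ intervals, each with at least $d+1$ elements. Exactly $T-q=m$ consecutive pairs lie within an interval, and we take these as the pairs $(t_i,t_i+1)$. Set $\lambda_i=1$, and choose the $w_i$ of each interval to span $\mathbb R^d$.

The partial derivatives vanish when $z^{t_i}=z^{t_i+1}$ and $w_i\cdot z^{t_i}=0$ for all $i$. Then $z^t$ is constant on each interval and orthogonal to a spanning set. Hence $X=0$.

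*Proof for trainable leak.* Take $t_i=q+i-1$ and change variables to $\varepsilon_i=\lambda_i-\beta_i$. Then

$$\Xi_p(X)=\sum_iw_i\cdot\big(\varepsilon_iz^{t_i}(\beta_i)-x^{q+i}\big).$$

When all $\varepsilon_i\ne0$, the partial derivatives vanish exactly when

$$x^{q+i}=\varepsilon_iz^{t_i}(\beta_i),\qquad w_i\cdot z^{t_i}(\beta_i)=0,\qquad w_i\cdot\dot z^{t_i}(\beta_i)=0\qquad(i\in[m]). \tag{4}$$

Having only the zero solution is an open condition on a linear system. It therefore suffices to find $w_i$ and $\beta_i\neq0$ for which (4) with $\varepsilon=0$ forces $X=0$.

At $\varepsilon=0$ we have $x^t=0$ for $t>q$. Thus $z^{t_i}(\beta)=\beta^{i-1}\Phi(\beta)$, where $\Phi=z^q$ has degree less than $q$. The remaining equations say that $(\beta-\beta_i)^2$ divides $w_i\cdot\Phi(\beta)$. We must force $\Phi=0$ using at most $m$ pairs $(w_i,\beta_i)$. Any unused pairs can be chosen arbitrarily.

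- **$q=1$.** Here $m=T-1\ge d$ and $\Phi$ is constant. Use $w_j=e_j$ for $j\in[d]$.
- **$q$ even.** Use each $e_j$ with $q/2$ distinct leaks. Each coordinate of $\Phi$ then has $q$ zeros counted with multiplicity, so it vanishes. This takes $dq/2$ pairs.
- **$q\ge3$ odd.** Use each $e_j$ with the same $(q-3)/2$ distinct leaks. Dividing $\Phi$ by the resulting squared factors leaves a vector polynomial $\Psi$ of degree at most two. Choose three further distinct leaks $\gamma_1,\gamma_2,\gamma_3$, and group the channels in twos. For a group $\{j,k\}$, use $(e_j,\gamma_1)$, $(e_k,\gamma_2)$ and $(e_j+e_k,\gamma_3)$. The three polynomials $(\beta-\gamma_l)^2$ are linearly independent, so $\Psi_j=\Psi_k=0$. For a leftover channel $j$, use $(e_j,\gamma_1)$ and $(e_j,\gamma_2)$. This takes $d(q-3)/2+\lceil3d/2\rceil=\lceil dq/2\rceil$ pairs.

In the last two cases, (3) shows that the number of pairs is at most $m$. ∎

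### C.5 Two independent thresholds from one neuron

Let $\mathcal P$ be the open set of parameters with $w_i\in(0,\infty)^d$, $\lambda_i>0$ and $\beta_i\in(0,1)$. For $p\in\mathcal P$ and $c=(a_i,b_i)_{i\in[m]}\in\mathbb R^{2m}$, put

$$\Lambda_p(X)=\big(A_i(X),B_i(X)\big)_{i\in[m]},\qquad W(p,c)=\{X:A_i(X)\ge a_i\text{ and }B_i(X)<b_i\text{ for all }i\}.$$

**Lemma C.2.** *Let $\Omega$ be positive, $X_*\in\Omega$ and $p_*\in\mathcal P$. There are an open neighborhood $O$ of $X_*$ and, for all $(p,c)$ near $(p_*,\Lambda_{p_*}(X_*))$, sets $E(p,c)$ such that*

$$\mathbb I_{E(p,c)}\in\mathcal F_m,\qquad W(p,c)\cap O\subset E(p,c)\subset W(p,c).$$

*For fixed $p$, the condition $X\in E(p,c)$ is a conjunction of at most $mT$ linear inequalities in $(X,c)$, each with a nonzero coefficient vector on $c$.*

*Proof.* We construct the neurons separately and drop the index $i$.

First use the base values of $w$ and $\beta$. Set $r=w\cdot x_*^{t+1}$, which is positive because $\Omega$ is positive. We construct a trajectory on $X_*$ backwards from $U^t=0$. For $k=t-1,\dots,1$, put $v=U^{k+1}-w\cdot x_*^{k+1}$ and

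$$(s^k,U^k)=\begin{cases}(0,\ v/\beta),&v<0,\\ (1,\ (v+r)/\beta),&v\ge0.\end{cases}$$

Finally, set $u=(U^1-w\cdot x_*^1)/\beta$. This trajectory obeys (1). Since $r>0$, none of $U^1,\dots,U^{t-1}$ is zero.

Keep the history $s=(s^1,\dots,s^{t-1})$. For nearby values of $(w,\beta,a,b)$, define

$$r=b-\beta a,\qquad u=\beta^{-t}\Big(r\sum_{k=1}^{t-1}\beta^{t-1-k}s^k-a\Big). \tag{5}$$

At the base values $a=A(X_*)$ and $b=B(X_*)$, these agree with the $r$ and $u$ just constructed, by (2). By continuity, $r$ remains positive, and the neuron has history $s$ on a fixed neighborhood of $X_*$.

On any input that produces history $s$, equations (2) and (5) give $U^t=A-a$. If the neuron then fires,

$$U^{t+1}=\beta(A-a)+w\cdot x^{t+1}-r=B-b .$$

Let $E(p,c)$ be the set of inputs on which the spike train of each neuron $i$ begins with $(s_i,1,0)$. It is a disjoint union of spike cells, and both inclusions follow from the formulas for $U^t$ and $U^{t+1}$.

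This set is defined by the signs of the potentials (2) along the prescribed trains. Each potential has a nonzero coefficient on $u$, and the map $(a,b)\mapsto(u,r)$ in (5) is a linear bijection. This proves the last claim. ∎

### C.6 Proof of Theorem 3.4, part 2

By Appendix C.3, only the case with the reset on and $m=m^*<T$ remains. Suppose that a nonzero finite signed measure $\nu$ annihilates $\mathcal C(\mathcal F_m)$. Let $\Sigma\subset\Omega$ be the support of $|\nu|$.

**Step 1: an exposed point.** By Lemma C.1, the regular points in $\mathcal P$ map onto a nonempty open set of linear forms. The convex function $\xi\mapsto\max_\Sigma\xi$ is differentiable almost everywhere, and the maximizer is unique wherever it is differentiable. We can therefore choose a regular $p_*\in\mathcal P$ such that $\xi_*=\Xi_{p_*}$ has a unique maximizer $X_*$ on $\Sigma$. Put $c_*=\Lambda_{p_*}(X_*)$ and apply Lemma C.2.

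**Step 2: localization.** Suppose that $(p_n,c_n)\to(p_*,c_*)$ and $X_n\in W(p_n,c_n)\cap\Sigma$. At the parameter $p_*$, any limit point $X$ of $(X_n)$ satisfies $A_i(X)\ge A_i(X_*)$ and $B_i(X)\le B_i(X_*)$ for all $i$. Since $\lambda_i>0$, we get $\xi_*(X)\ge\xi_*(X_*)$, and so $X=X_*$.

By compactness, there are a neighborhood $\mathcal U$ of $p_*$ and an open box $\mathcal B$ around $c_*$ such that Lemma C.2 applies and $W(p,c)\cap\Sigma\subset O$ throughout $\mathcal U\times\mathcal B$. Consequently,

$$E(p,c)\cap\Sigma=W(p,c)\cap\Sigma\qquad(p\in\mathcal U,\ c\in\mathcal B). \tag{6}$$

**Step 3: the projected measures vanish locally.** Fix $p\in\mathcal U$ and a closed box $J\subset\mathcal B$. Define

$$F(X)=\int_J\mathbb I_{E(p,c)}(X)\,dc .$$

For each $X$, the equality cases of the inequalities in Lemma C.2 lie on at most $mT$ hyperplanes in $c$. Dominated convergence shows that $F$ is continuous.

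Divide each side of $J$ into $k$ equal parts. These hyperplanes meet a fraction $O(1/k)$ of the grid cells, uniformly in $X$. Hence the Riemann sums of the integral converge uniformly to $F$. They belong to $\mathcal F_m$, so $F\in\mathcal C(\mathcal F_m)$. Fubini's theorem and (6) give

$$\int_J\nu\big(W(p,c)\big)\,dc=\int F\,d\nu=0 .$$

Since $J$ was arbitrary, $\nu(W(p,c))=0$ for almost every $c\in\mathcal B$. If $c_n\to c$ from below in every coordinate, the indicators of $W(p,c_n)$ converge pointwise to that of $W(p,c)$. Thus $\nu(W(p,c))=0$ for every $c\in\mathcal B$.

By inclusion–exclusion, the image of $\nu$ under $\Lambda_p$ vanishes on every product of intervals $[\alpha,\alpha')$ whose closure lies in $\mathcal B$. It therefore vanishes on every Borel subset of $\mathcal B$.

**Step 4: the measure vanishes near $X_*$.** There are a number $\eta<\xi_*(X_*)$ and a neighborhood $\mathcal U'\subset\mathcal U$ of $p_*$ such that

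$$p\in\mathcal U',\quad X\in\Sigma,\quad\Xi_p(X)>\eta\quad\Longrightarrow\quad\Lambda_p(X)\in\mathcal B .$$

Indeed, if $p_n\to p_*$, $X_n\in\Sigma$ and $\liminf\Xi_{p_n}(X_n)\ge\xi_*(X_*)$, then $X_n\to X_*$, and so $\Lambda_{p_n}(X_n)\to c_*$.

Let $g$ be smooth and zero on $(-\infty,\eta]$. Since $\Xi_p$ is a function of $\Lambda_p$, Step 3 gives $\int g(\Xi_p(X))\,d\nu=0$ for all $p\in\mathcal U'$. Because $p_*$ is regular, it follows that

$$\int g(\xi(X))\,d\nu(X)=0$$

for every linear form $\xi$ near $\xi_*$. Differentiating in the coefficients of $\xi$ gives

$$\int X^\alpha\,g^{(|\alpha|)}(\xi_*(X))\,d\nu(X)=0\qquad\text{for every multi-index }\alpha .$$

Fix a smooth function $h$ that is zero on $(-\infty,\eta]$ and positive elsewhere. For each $\alpha$, take $g$ to be the $|\alpha|$-fold antiderivative of $h$ based at $\eta$. Then all moments of the compactly supported measure $h(\xi_*(X))\,d\nu(X)$ vanish, so this measure is zero.

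Hence $|\nu|$ vanishes on the open set $\{\xi_*>\eta\}$. That set contains $X_*\in\Sigma$, which is a contradiction. ∎

## D Proof of Corollary 3.5

Fix $w\ne0$ and an allowed leak $\beta>0$. Almost surely, the nonzero linear form $w\cdot z^T(\beta)$ takes distinct values on the $n$ samples. Its threshold functions belong to $\mathcal F_1\subset\mathcal F_m$, and their restrictions to the samples span $\mathbb R^n$. By Lemma 3.3, the columns of the dictionary also span $\mathbb R^n$.

Let $\widetilde w$ be a coefficient vector that interpolates the labels. At regularization strength $\beta_{\rm reg}$, the optimal value of the convex program is at most $\beta_{\rm reg}\|\widetilde w\|_1$. The training loss of its solution therefore tends to zero with $\beta_{\rm reg}$.

Finally, every network output $f$ lies in $\mathcal F_m$, so $\mathbb E[f(X)y(X)]=0$. Expanding the square gives the stated identity. ∎
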